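# FedMM with Finitely Many Local Steps: Tight Round Complexity for Strongly-Convex-Strongly-Concave Saddle Point Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

FedMM (Shen et al., 2021) is a primal-dual optimizer for federated minimax problems. In each round, every client runs $M$ steps of gradient descent ascent on an augmented Lagrangian. The existing analysis assumes that these steps leave a small residual. We determine what $M$ steps actually achieve. We consider two or more clients with smooth, strongly-convex-strongly-concave losses of condition number $\kappa$, and run FedMM with exact gradients, constant hyper-parameters and no dual decay. For every fixed $M\ge2$, the best tuning asymptotically needs $\Theta(\kappa^{1+1/(2M+1)})$ rounds per constant-factor reduction of the error in the worst case. A single local step needs only $O(\kappa)$ rounds. Moreover, every fixed tuning with $M\ge2$ diverges on some quadratic instance once the strong convexity-concavity modulus is small enough, although exact local solves converge on the same instance. The lower bound covers all choices of the two step sizes and the two penalties, and uses at most $M+2$ variables.

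## 1 Introduction

In federated learning, clients train a common model without pooling their data, and the main cost is the number of communication rounds. The usual way to save rounds is to take several local steps between them. With heterogeneous data, these steps pull the clients apart. Adversarial domain adaptation is a severe case, because the objective is a minimax problem and the source and target domains may sit on different clients.

Shen et al. (2021) proposed FedMM for this setting. Each client runs $M$ steps of gradient descent ascent (GDA) on an augmented Lagrangian, and dual variables correct the drift. Their convergence theorem rests on a hypothesis of *sufficient local training*: the local gradient left after the $M$ steps stays below a fixed tolerance. The number $M$ does not otherwise enter the bound. This leaves open whether a fixed $M$ can deliver the hypothesis, and how many rounds the extra steps save.

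**Finite local training.** We answer both questions for strongly-convex-strongly-concave losses, which form a subclass of the losses in their analysis. FedMM with one local step can be tuned to be the optimistic gradient method. FedMM with exact local solves is Douglas–Rachford splitting. Both have round complexity $O(\kappa)$. We show that every fixed number of steps in between is polynomially worse.

| Local steps | $1$ | $2$ | $3$ | fixed $M\ge2$ | $M\ge\ln\kappa$, or exact |
|---|---|---|---|---|---|
| Worst-case rounds per constant-factor error reduction, best tuning | $O(\kappa)$ | $\Theta(\kappa^{6/5})$ | $\Theta(\kappa^{8/7})$ | $\Theta(\kappa^{1+\frac1{2M+1}})$ | $O(\kappa)$ |

**Contributions:** All results concern $N\ge2$ clients, exact gradients, constant hyper-parameters, a common $M$ and no dual decay.

- For every $M\ge2$ and every fixed choice of step sizes and penalties, we construct a strongly-convex-strongly-concave quadratic instance on which FedMM diverges geometrically (Theorem 1). Sufficient local training fails on this instance.
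- For every fixed $M\ge2$, we determine the best worst-case round complexity on this class, up to a factor depending only on $M$ (Theorem 2). The upper bound holds for nonquadratic losses. The lower bound allows the four hyper-parameters to depend arbitrarily on $\kappa$.
- For equal penalties, the lower bound extends to other linear local solvers with fixed coefficients, such as extragradient and momentum, provided they do not reduce to a single gradient step (Corollary 1).

## 2 Centralized Saddle Point Optimization

For a function $f(\omega,\psi)$ on $\mathbb R^{d_1}\times\mathbb R^{d_2}$, write $z=(\omega,\psi)$ and $F=(\nabla_\omega f,-\nabla_\psi f)$. If $f$ is $m$-strongly convex in $\omega$ and $m$-strongly concave in $\psi$, then
$$\langle F(z)-F(z'),z-z'\rangle\ge m\|z-z'\|^2,$$
and $f$ has a unique saddle point $z^\star$, the zero of $F$. If $F$ is also $L$-Lipschitz, the condition number is $\kappa=L/m$.

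GDA reduces the error by a constant factor in $O(\kappa^2)$ iterations. The optimistic gradient method
$$z^{t+1}=z^t-2\eta F(z^t)+\eta F(z^{t-1})$$
needs $O(\kappa)$ iterations (Popov, 1980; Gidel et al., 2019a; Mokhtari et al., 2020).

## 3 Federated Saddle Point Formulation

There are $N\ge2$ clients, and client $i$ holds a loss $f_i$ with operator $F_i$. The problem is
$$\min_\omega\max_\psi\ f(\omega,\psi),\qquad f=\frac1N\sum_{i=1}^Nf_i .$$
In adversarial domain adaptation, $\omega$ describes the feature extractor and label predictor, and $\psi$ describes the domain classifier. Both are shared by all clients. We assume no similarity between the $f_i$.

Averaging the clients' gradients simulates one centralized gradient evaluation per round. So $O(\kappa)$ rounds per constant factor is the benchmark for a method with local steps.

## 4 FedMM Algorithm

A *tuning* consists of positive step sizes $\eta_1,\eta_2$ and positive penalties $\mu_1,\mu_2$. We set the decay factor $\eta_3$ of Shen et al. (2021) to $1$, as their analysis does. The dual variables $\lambda_i,\beta_i$ start at zero. Round $t$ has three steps.

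**(i) Local update.** Client $i$ starts from the server's point $(\omega_0^t,\psi_0^t)$ and repeats $M$ times the simultaneous update
$$\begin{aligned}\widehat\omega&\leftarrow\widehat\omega-\eta_1\big[\nabla_\omega f_i(\widehat\omega,\widehat\psi)+\mu_1(\widehat\omega-\omega_0^t)+\lambda_i^t\big],\\ \widehat\psi&\leftarrow\widehat\psi+\eta_2\big[\nabla_\psi f_i(\widehat\omega,\widehat\psi)-\mu_2(\widehat\psi-\psi_0^t)-\beta_i^t\big].\end{aligned}$$
The result is $(\omega_i^{t+1},\psi_i^{t+1})$.

**(ii) Dual update.** The client sets $\lambda_i^{t+1}=\lambda_i^t+\mu_1(\omega_i^{t+1}-\omega_0^t)$ and $\beta_i^{t+1}=\beta_i^t+\mu_2(\psi_i^{t+1}-\psi_0^t)$.

**(iii) Global update.** The server sets $\omega_0^{t+1}=\frac1N\sum_i(\omega_i^{t+1}+\lambda_i^{t+1}/\mu_1)$ and $\psi_0^{t+1}=\frac1N\sum_i(\psi_i^{t+1}+\beta_i^{t+1}/\mu_2)$.

We use the dimensionless parameters
$$\alpha_j=\eta_j\mu_j,\qquad \varepsilon_j=L/\mu_j,\qquad \sigma_j=m/\mu_j=\varepsilon_j/\kappa\qquad(j=1,2).$$
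In *normalized coordinates*, $z=(\sqrt{\mu_1}\,\omega,\sqrt{\mu_2}\,\psi)$ and $w_i=(\lambda_i/\sqrt{\mu_1},\beta_i/\sqrt{\mu_2})$. Both penalties become $1$, and the step sizes form the matrix $A=\operatorname{diag}(\alpha_1I,\alpha_2I)$. Let $G_i$ be the operator of $f_i$ in these coordinates.

For a quadratic loss, $G_i(z)=H_iz$, and summing the local steps gives
$$z_i^{t+1}-z_0^t=-K(H_i)\,(H_iz_0^t+w_i^t),\tag{1}$$
where
$$K(H)=p\big(I-A(I+H)\big)A,\qquad p(u)=1+u+\dots+u^{M-1}.\tag{2}$$
One local step gives $K^{-1}=A^{-1}$, and an exact solve gives $K^{-1}=I+H$. In both cases $K^{-1}$ is affine in $H$. Our construction exploits the higher-order terms of $K^{-1}$ that appear when $2\le M<\infty$.

## 5 Convergence Analysis

An *instance* is a family $f_1,\dots,f_N$, in any finite dimension, that satisfies the following assumptions.

**Assumption 1.** (Lipschitz gradients) Each $\nabla f_i$ is $L$-Lipschitz.

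**Assumption 2.** (Strong convexity and concavity) Each $f_i$ is $m$-strongly convex in $\omega$ and $m$-strongly concave in $\psi$.

Every instance satisfies the assumptions that Shen et al. (2021) place on the losses. Their smoothness constants can be taken to be $L$, their concavity constant is $m$, and the best response is $(L/m)$-Lipschitz.

For a given instance and tuning, define the convergence factor
$$\rho=\sup_{z_0^0}\ \limsup_{t\to\infty}\|z_0^t-z^\star\|^{1/t},$$
and let
$$\rho_M(\kappa)=\inf_{\text{tunings}}\ \sup_{\text{instances}}\ \rho .$$
The tuning may depend on $L$, $m$, $M$ and $N$. The *round complexity* $1/(1-\rho_M(\kappa))$ measures the asymptotic number of rounds per constant-factor reduction of the error.

We state five lemmas and then the main results. All proofs are in the Appendix. The first lemma gives the upper bounds.

**Lemma 1.** (Sufficient penalty) *Let $\mu_1=\mu_2=\mu$, $\eta_1=\eta_2=1/\mu$ and $\sigma=m/\mu$.*

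*(a) If $M\ge2$ and $\mu=2L\kappa^{1/(2M+1)}$, then on every instance, in the original coordinates,*
$$\|z_0^t-z^\star\|^2\le\frac6\sigma\Big(1+\frac\sigma2\Big)^{-t}\Big(\|z_0^0-z^\star\|^2+\frac1{N\mu^2}\sum_i\|F_i(z^\star)\|^2\Big).$$
*The same bound holds for exact local solves with $\mu=2L$.*

*(b) If $M=1$ and $\mu=4L$, then $\rho\le1-1/(8\kappa)$ on every instance.*

From now on $M\ge2$. Instances without coupling already restrict the tuning. Put
$$a_j=\alpha_j\,p\big(1-\alpha_j(1+\sigma_j)\big).$$

**Lemma 2.** (Decoupled instances) *Consider quadratic instances with $d_1=d_2=1$.*

*(a) If $\alpha_j(1+\varepsilon_j)\ge2$ for some $j$, one of them has $\rho\ge1$. If the inequality is strict, one has $\rho>1$.*

*(b) If all of them have $\rho\le1-\tau$, where $0<\tau<1/2$, then $\sigma_j\ge\tau/2$ and $a_j\sigma_j\ge\tau^2$ for $j=1,2$.*

The main construction uses normalized coordinates $x\in\mathbb R^2$ for the minimizing player and $y\in\mathbb R^n$ for the maximizing player, where $2\le n\le M$. The two client losses are
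$$\begin{aligned}f^\pm(x,y)={}&\pm(h'x_1y_1+hx_2y_n)+hx_2y_{n-1}-\frac h2\sum_{k=1}^{n-2}(y_k+y_{k+1})^2\\&-\theta x_1y_n+\frac{\sigma_1}2\|x\|^2-\frac{\sigma_2}2\|y\|^2 .\end{aligned}\tag{3}$$
The first line links the variables along the path
$$x_1-y_1-y_2-\cdots-y_{n-1}-x_2-y_n .$$

The idea is as follows. In the average loss, the first and last edges of the path cancel, so the endpoints $(x_1,y_n)$ play an isolated game with a slow rotation $\theta$. Each client still sees the whole path. The local solver therefore creates an extra interaction between the endpoints, of size $h'h^n$, which has the same sign for both clients. For one sign of $\theta$, it turns the rotation into an outward spiral.

We must show that no tuning cancels this interaction for all path lengths.

**Lemma 3.** (No cancellation) *Let $\alpha_1,\alpha_2>0$ and $q_j=1-\alpha_j$. Let $p$ be any real polynomial of degree between $1$ and $M-1$ with no zero on the closed interval with endpoints $q_1,q_2$. Define*
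$$\Omega_n=\frac1{2\pi\mathrm i}\oint\frac{\alpha_1(u-q_1)+\alpha_2(u-q_2)}{p(u)\,(u-q_1)^2(u-q_2)^n}\,du,$$
*where the contour encloses $q_1,q_2$ and no zero of $p$. Then $\Omega_n\ne0$ for some $n\in\{2,\dots,M\}$.*

**Lemma 4.** (Divergence on the path instance) *Suppose that $p$ and $(\alpha_1^*,\alpha_2^*)$ satisfy the hypotheses of Lemma 3, and let $\bar\varepsilon>0$. There are a constant $C$ and a neighborhood of $(\alpha_1^*,\alpha_2^*)$, both independent of $N$, with the following property. If $(\alpha_1,\alpha_2)$ lies in the neighborhood and*
$$\max_j\varepsilon_j\le\bar\varepsilon,\qquad \kappa\,\min_j\varepsilon_j^{\,2M+1}\ge C,$$
*then an instance built from (3) has $\rho>1$.*

Lemma 4 does not cover tunings in which $\alpha_jp(1-\alpha_j)=1-(1-\alpha_j)^M$ tends to zero. Such tunings fail even with identical clients.

**Lemma 5.** (Degenerate local steps) *Fix $M$ and consider a sequence of tunings with $\kappa\to\infty$. Suppose that, for $j=1,2$,*
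$$\alpha_j(1+\varepsilon_j)<2,\qquad\sigma_j\ge\tfrac12\kappa^{-6/5},\qquad a_j\sigma_j\ge\kappa^{-12/5},$$
*and that $\min_j\alpha_jp(1-\alpha_j)\to0$. Then eventually some quadratic instance with $d_1=d_2=1$ has $\rho\ge1$.*

Together, these lemmas give the main results.

**Theorem 1.** (Every fixed tuning diverges) *Fix $M\ge2$, $N\ge2$, $L>0$ and any tuning. For all sufficiently small $m>0$, there is a quadratic instance with $d_1\le2$ and $d_2\le M$ on which $\rho>1$. On a diverging run, the gradients of the local augmented Lagrangians after $M$ steps are unbounded. With exact local solves and the same penalties, FedMM converges linearly on this instance.*

**Theorem 2.** (Tight round complexity) *For every $M\ge2$ there is a constant $C_M$ such that, under Assumptions 1 and 2, for all $N\ge2$ and $\kappa\ge1$,*
$$1-C_M\,\kappa^{-1-\frac1{2M+1}}\ \le\ \rho_M(\kappa)\ \le\ 1-\tfrac1{16}\,\kappa^{-1-\frac1{2M+1}}.$$
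*The lower bound holds already for quadratic instances with $d_1\le2$ and $d_2\le M$. In contrast, $\rho_1(\kappa)\le1-1/(8\kappa)$.*

The obstruction is not specific to GDA. Let $\mu_1=\mu_2$, and consider a local solver that starts at $z_0^t$ and evaluates the normalized local operator $G_i(z)+z-z_0^t+w_i^t$ at $M$ points. Suppose that each query point, and the output, is $z_0^t$ plus a fixed linear combination of earlier evaluations. Then (1) holds with $K(H)=\mathcal K(H)$ for a polynomial $\mathcal K$ of degree at most $M-1$.

**Corollary 1.** (Other local solvers) *Fix such a solver with $\mathcal K$ nonconstant and $\mathcal K(0)\ne0$. There is a constant $C$, depending only on the solver, such that for every common penalty some quadratic instance has $\rho\ge1-C\kappa^{-1-1/(2M+1)}$.*

**Remark.** Theorem 1 does not contradict the theorem of Shen et al. (2021), which assumes the residual bound and lets the penalties depend on the concavity constant. It shows that this assumption cannot be derived from any fixed $M\ge2$ and a tuning that depends only on $L$. For $M=1$, Lemma 1(b) gives a tuning that works for every $m>0$. By Theorem 2, a multi-step version of FedMM attains round complexity $O(\kappa)$ only if $M\to\infty$ with $\kappa$, and $M\ge\ln\kappa$ suffices.

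## 6 Related Work

The closest work is that of Shen et al. (2021), who extend the augmented Lagrangian approach of FedPD (Zhang et al., 2020) to minimax problems. FedDyn (Acar et al., 2021) is a related method for minimization. Local GDA methods for nonconvex minimax problems are analyzed by Deng and Mahdavi (2021), Sharma et al. (2022) and W. Shen et al. (2024). For heterogeneous strongly-convex-strongly-concave problems, $O(\kappa)$ rounds per constant factor are attainable, and the general lower bound has the same order (Beznosikov et al., 2020; see also Hou et al., 2021). Our lower bound is specific to FedMM and exceeds that bound by a power of $\kappa$. We know of no earlier tight bound for FedMM with a fixed number of local steps.

Exact FedMM is an instance of Douglas–Rachford splitting (Lions and Mercier, 1979), which tolerates summable errors (Eckstein and Bertsekas, 1992). Solodov and Svaiter (1999) showed that relative errors can make the proximal point method diverge on a rotation, and introduced a corrective step. Relative-error methods have since been developed for splitting (Eckstein and Yao, 2018) and for federated minimization (Dai et al., 2026). In our examples, the errors are those that the prescribed local steps actually produce. The effect also differs from the fixed-point bias of local updates (Wang, 2026), since the saddle point, with the matching dual variables, is a fixed point of FedMM for every $M$.

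Several of our tools are standard. Proposition 1 below is the usual Douglas–Rachford energy inequality with an error term. Approximating a proximal step by fixed-point iteration appears in Nemirovski (2004) and Azizian et al. (2020). Lemma 1(b) is the known rate of the optimistic method, and we include its proof to cover FedMM's initialization. Lower bounds through characteristic polynomials follow Arjevani et al. (2016), and Lemma 5 is related to the instability of positive momentum in games (Gidel et al., 2019b). The new ingredients are the path instance, the non-cancellation lemma and the matching exponent.

## 7 Conclusions

On smooth strongly-convex-strongly-concave federated problems, FedMM with a fixed $M\ge2$, constant hyper-parameters and no dual decay has optimal worst-case round complexity $\Theta(\kappa^{1+1/(2M+1)})$. It is slower in this sense than both its one-step version and its exact version. The hard instances also belong to the nonconvex-strongly-concave class, but we do not claim a matching upper bound there. Decaying dual weights, time-varying tunings and warm starts from the previous local model are not covered.

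## A Appendix: Analysis of FedMM with Finite Local Training

### A.1 Notation

We work in normalized coordinates. Bold letters denote vectors stacked over the clients, with inner product $\frac1N\sum_i\langle\cdot,\cdot\rangle$. We identify $z_0^t$ with $N$ copies of itself and write $\mathbf G(\mathbf z)=(G_i(z_i))_i$. Let $P$ be the averaging projection, let $Q=I-P$, and set $\mathbf z^0=z_0^0$. The dual and global updates read
$$\mathbf z^{t+1}-\mathbf w^{t+1}=z_0^t-\mathbf w^t,\qquad z_0^t=P(\mathbf z^t+\mathbf w^t).\tag{4}$$

Translate so that $z^\star=0$. Then replace $\mathbf G$ by $\mathbf G-\mathbf G(0)$ and $\mathbf w$ by $\mathbf w+\mathbf G(0)$. Since $P\mathbf G(0)=0$, this changes neither (4) nor the local steps. It changes nothing for our quadratic instances, which have no linear terms. Define
$$\mathbf s^t=z_0^t-\mathbf w^t=P\mathbf z^t-Q\mathbf w^t,\qquad \mathbf v^t=z_0^t-\mathbf z^t=P\mathbf w^t-Q\mathbf z^t,\qquad \mathbf e^t=\mathbf G(\mathbf z^t)+\mathbf w^t.$$
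Thus $z_0^t=P(\mathbf s^t+\mathbf v^t)$. For $t\ge1$, the vector $\mathbf e^t$ collects the residual gradients of the local augmented Lagrangians, up to signs and scaling.

### A.2 Basic Properties of FedMM

**Proposition 1.** *Let $\sigma=\min_j\sigma_j$ and $\varepsilon=\max_j\varepsilon_j$. For any local solver,*
$$\|\mathbf s^{t+1}\|^2+\|\mathbf v^{t+1}\|^2+\sigma\|\mathbf z^{t+1}\|^2\le\|\mathbf s^t\|^2+\sigma^{-1}\|\mathbf e^{t+1}\|^2,\tag{5}$$
$$\|\mathbf s^{t+1}\|^2\le(1+2\varepsilon^2)\|\mathbf z^{t+1}\|^2+2\|\mathbf e^{t+1}\|^2.\tag{6}$$
*In particular, bounded residuals give bounded iterates, and zero residuals give linear convergence.*

*Proof.* Drop the superscript $t+1$. By (4) and orthogonality,
$$\|\mathbf s^t\|^2=\|\mathbf z-\mathbf w\|^2=\|\mathbf s\|^2+\|\mathbf v\|^2-2\langle\mathbf z,\mathbf w\rangle .$$
The operator $\mathbf G$ is $\sigma$-strongly monotone and $\varepsilon$-Lipschitz, and $\mathbf w=\mathbf e-\mathbf G(\mathbf z)$. Hence
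$$-2\langle\mathbf z,\mathbf w\rangle\ge2\sigma\|\mathbf z\|^2-2\|\mathbf z\|\|\mathbf e\|\ge\sigma\|\mathbf z\|^2-\sigma^{-1}\|\mathbf e\|^2,$$
which proves (5). Inequality (6) follows from $\|\mathbf s\|^2\le\|\mathbf z\|^2+\|\mathbf w\|^2$. Together they give
$$(1+c)\|\mathbf s^{t+1}\|^2+\|\mathbf v^{t+1}\|^2\le\|\mathbf s^t\|^2+C\|\mathbf e^{t+1}\|^2$$
for some $c,C>0$, and the last claims follow. ∎

The next proposition accounts for the fact that the dual variables must start at zero.

**Proposition 2.** *Let $G_i(z)=H_iz$, and suppose that (1) holds with matrices $K_i$. Put*
$$\Gamma(\nu)=\nu I+(1+2\nu)\frac1N\sum_i(\nu I+K_i)^{-1}K_iH_i .$$

*(a) If every $\nu_0I+K_i$ is invertible and $\det\Gamma(\nu_0)=0$, then $\rho\ge|1+\nu_0|$.*

*(b) Suppose that the clients are identical and $KH$ is invertible. Put $D(\nu)=\nu^2I+\nu K+(1+2\nu)KH$. If $\det D(\nu_0)=0$ and $\nu_0\ne-1/2$, then $\rho\ge|1+\nu_0|$.*

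*Proof.* For large $|\nu|$, let $Z=\sum_tz_0^t(1+\nu)^{-t}$ and $W_i=\sum_tw_i^t(1+\nu)^{-t}$. Since $w_i^0=0$, equations (1) and (4) give
$$\nu W_i=-K_i(H_iZ+W_i),\qquad \nu Z-(1+2\nu)\frac1N\sum_iW_i=(1+\nu)z_0^0 .$$
Write $Z=(1+\nu)X(\nu)z_0^0$. Then $\Gamma X=I$. The matrix function $X$ is holomorphic on $|1+\nu|>\rho$, and the identity extends to every point of this region at which all $\nu I+K_i$ are invertible. This proves (a).

For identical clients, $DX=\nu I+K$ on the whole region. Suppose that $\nu_0$ lies in it and that $y^\top D(\nu_0)=0$ with $y\neq0$. Then $y^\top(\nu_0I+K)=0$, and hence $(1+2\nu_0)y^\top KH=0$. This forces $\nu_0=-1/2$. ∎

### A.3 Proof of Lemma 1

Here $A=I$, so the local steps are $\widehat{\mathbf z}^{k+1}=\mathbf s^t-\mathbf G(\widehat{\mathbf z}^k)$, with $\widehat{\mathbf z}^0=z_0^t$. Consequently $\mathbf w^{t+1}=-\mathbf G(\widehat{\mathbf z}^{M-1})$. Write $\varepsilon=L/\mu$.

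**(a)** The Lipschitz bound gives
$$\|\mathbf e^{t+1}\|\le\varepsilon\|\widehat{\mathbf z}^M-\widehat{\mathbf z}^{M-1}\|\le\varepsilon^M\|\mathbf G(z_0^t)+\mathbf w^t\|\le\varepsilon^M\big(\varepsilon\|\mathbf v^t\|+\|\mathbf e^t\|\big).$$
Our choice of $\mu$ gives $\sigma\le\varepsilon\le1/2$ and $\varepsilon^{2M+2}/\sigma=2^{-2M-1}$. Therefore
$$\frac2\sigma\|\mathbf e^{t+1}\|^2\le\frac12\|\mathbf v^t\|^2+\frac1{2\sigma}\|\mathbf e^t\|^2.\tag{7}$$
For exact solves, (7) is trivial.

Let $U^t=\|\mathbf s^t\|^2+\frac12\|\mathbf v^t\|^2+\frac1{2\sigma}\|\mathbf e^t\|^2$. By (6), $\|\mathbf z^{t+1}\|^2\ge\frac12\|\mathbf s^{t+1}\|^2-\|\mathbf e^{t+1}\|^2$. Substitute this into (5) and add (7):
$$U^t\ge\Big(1+\frac\sigma2\Big)\|\mathbf s^{t+1}\|^2+\|\mathbf v^{t+1}\|^2+\frac{1-\sigma^2}\sigma\|\mathbf e^{t+1}\|^2\ge\Big(1+\frac\sigma2\Big)U^{t+1}.$$
Also $\|z_0^t\|^2\le(\|\mathbf s^t\|+\|\mathbf v^t\|)^2\le3U^t$.

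After the shift in A.1, $\mathbf w^0$ is the original $\mathbf G(z^\star)$, which is orthogonal to $z_0^0$. Moreover $\mathbf v^0=0$ and $\|\mathbf e^0\|\le\varepsilon\|z_0^0\|+\|\mathbf w^0\|$. Hence $U^0\le\frac2\sigma(\|z_0^0\|^2+\|\mathbf w^0\|^2)$. Undoing the normalization proves (a).

**(b)** Let $G=\frac1N\sum_iG_i$ and $\bar w^t=P\mathbf w^t$. Put $x^t=z_0^t-\bar w^t$ and $d^t=\bar w^{t+1}-\bar w^t$. Then $\bar w^{t+1}=-G(z_0^t)$ and $x^{t+1}=x^t+\bar w^{t+1}$, so
$$\|x^{t+1}\|^2=\|x^t\|^2-2\langle G(z_0^t),z_0^t\rangle+\|d^t\|^2-\|\bar w^t\|^2 .$$
For $t\ge1$, we have $z_0^t-z_0^{t-1}=\bar w^t+d^{t-1}$. Since $\varepsilon=1/4$, this gives $2\|d^t\|^2\le\frac14(\|\bar w^t\|^2+\|d^{t-1}\|^2)$. Strong monotonicity, the bound $2\|z_0^t\|^2\ge\|x^t\|^2-2\|\bar w^t\|^2$ and $\sigma\le1/4$ now yield
$$\|x^{t+1}\|^2+\|d^t\|^2\le(1-\sigma)\big(\|x^t\|^2+\|d^{t-1}\|^2\big).$$
As $z_0^t=x^{t+1}-d^t$, we get $\rho\le\sqrt{1-\sigma}\le1-1/(8\kappa)$. ∎

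### A.4 Proof of Lemma 2

Give every client the loss $\frac c2(\omega^2-\psi^2)$, with $c\in\{m,L\}$. The two coordinates evolve independently. Coordinate $j$ has normalized curvature $H\in\{\sigma_j,\varepsilon_j\}$, and
$$K=\frac{1-(1-\alpha_j(1+H))^M}{1+H},\qquad D(\nu)=\nu^2+K(1+2H)\nu+KH .$$
We apply Proposition 2(b) to that coordinate.

**(a)** Take $H=\varepsilon_j$. If $M$ is odd, then $K(1+H)\ge2$ and $D(-2)=4-2K-3KH<0$. So $D$ has a root below $-2$, and $\rho>1$.

If $M$ is even and the inequality is strict, then $K<0$ and $D(0)<0$. So $D$ has a positive root, and $\rho>1$. If $M$ is even and equality holds, then $K=0$. The coordinate never moves, so $\rho\ge1$.

**(b)** Take $H=\sigma_j$. By (a), $K=a_j>0$. Both roots of $D$ satisfy $|\nu_\pm|\ge\tau$, since otherwise $\rho>1-\tau$. The claims follow from
$$\nu_+\nu_-=a_j\sigma_j,\qquad\frac1{\nu_+}+\frac1{\nu_-}=-\frac{1+2\sigma_j}{\sigma_j}.\tag{8}$$
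∎

### A.5 Proof of Lemma 3

Let $\ell(u)=\alpha_1(u-q_1)+\alpha_2(u-q_2)$. Then $\Omega_n$ is the divided difference of $\ell/p$ at two copies of $q_1$ and $n$ copies of $q_2$.

Suppose that $\Omega_2=\dots=\Omega_M=0$. Let $g$ be the Hermite interpolant of $\ell/p$ at two copies of $q_1$ and $M$ copies of $q_2$. By Newton's formula, $\deg g\le2$. The polynomial $\ell-gp$ has degree at most $M+1$. It also has $M+2$ zeros counted with multiplicity, including when $q_1=q_2$. Hence $\ell=gp$.

Since $\ell$ has degree one and $p$ is nonconstant, $p$ is a multiple of $\ell$. But the zero of $\ell$ is a convex combination of $q_1$ and $q_2$, where $p$ does not vanish. This is a contradiction. ∎

### A.6 Proof of Lemma 4

By Lemma 3, choose $n\in\{2,\dots,M\}$ with $\Omega_n\ne0$ at $\alpha^*=(\alpha_1^*,\alpha_2^*)$, and fix the contour. Choose a neighborhood of $\alpha^*$ on which $|\Omega_n|$, $\alpha_1$, $\alpha_2$ and the distances from $q_1,q_2$ to the contour are bounded away from zero. Implied constants below depend only on $M$, $p$, $\alpha^*$ and $\bar\varepsilon$.

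**Step 1: the instance.** In (3), set
$$h=\delta\min_j\varepsilon_j,\qquad h'=\delta\sqrt{\varepsilon_1\varepsilon_2},$$
where $\delta\le1/8$ is a small constant. We will choose $|\theta|\le h'$.

Both losses satisfy Assumption 2. In the original coordinates, every absolute row sum of their Hessians is at most $m+4\delta L$. This is at most $L$ when $\kappa\ge2$, which holds if $C$ is large. So Assumption 1 holds too.

Give each of $f^+$ and $f^-$ to $\lfloor N/2\rfloor$ clients. If $N$ is odd, give $(f^++f^-)/2$ to the last client. Put $\vartheta=2\lfloor N/2\rfloor/N\in[2/3,1]$.

Number the coordinates $0,\dots,n+1$ along the path. The subscript $\partial$ denotes the $2\times2$ block of a matrix on the endpoints $0$ and $n+1$. Let $H^\pm$ be the matrices of the operators of $f^\pm$, and let $H^0$ be obtained from $H^+$ by setting $\theta=\sigma_1=\sigma_2=0$. Then $H^0$ is tridiagonal, $H^0_\partial=0$ and $\|H^0\|=O(\delta)$.

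**Step 2: the interaction between the endpoints.** Let $T=I-A(I+H^0)$. For small $\delta$,
$$K(H^0)^{-1}=A^{-1}\frac1{2\pi\mathrm i}\oint\frac{(uI-T)^{-1}}{p(u)}\,du .$$
Define the real $2\times2$ matrix $E=\vartheta\,[K(H^0)^{-1}H^0]_\partial$. It satisfies $\|E\|=O(\delta)$. The first and last columns of $H^0$ each have a single nonzero entry, so
$$E_{12}=\vartheta\,[K(H^0)^{-1}]_{0,n}H^0_{n,n+1},\qquad E_{21}=\vartheta\,[K(H^0)^{-1}]_{n+1,1}H^0_{1,0}.$$

For a tridiagonal matrix and $k<l$, Cramer's rule gives
$$[(uI-T)^{-1}]_{kl}=T_{k,k+1}\cdots T_{l-1,l}\,\frac{\Delta_{<k}\,\Delta_{>l}}{\det(uI-T)} .$$
Here $\Delta_{<k}$ and $\Delta_{>l}$ are the principal minors of $uI-T$ on the indicated indices. The $(l,k)$ entry is the same with subdiagonal entries in the product. On the contour, the fraction equals $\prod_{r=k}^l(u-1+A_{rr})^{-1}+O(\delta)$.

Off the diagonal, $T_{kl}=-A_{kk}H^0_{kl}$. Put $\Theta=(-1)^n\prod_{k=0}^nH^0_{k,k+1}$, so that $|\Theta|=h'h^n$. Exactly three edges of the path join an $x$ to a $y$. On these edges $H^0$ is antisymmetric, and on the others it is symmetric. So the product of its subdiagonal entries is minus the product of its superdiagonal entries. It follows that
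$$\begin{aligned}E_{12}&=\vartheta\Theta\Big(\frac{\alpha_2^{n-1}}{2\pi\mathrm i}\oint\frac{du}{p(u)(u-q_1)^2(u-q_2)^{n-1}}+O(\delta)\Big),\\E_{21}&=-\vartheta\Theta\Big(\frac{\alpha_1\alpha_2^{n-2}}{2\pi\mathrm i}\oint\frac{du}{p(u)(u-q_1)(u-q_2)^{n}}+O(\delta)\Big).\end{aligned}$$
Thus
$$\chi:=E_{12}-E_{21}=\vartheta\Theta\big(\alpha_2^{n-2}\Omega_n+O(\delta)\big).$$
For small $\delta$, $|\chi|$ lies between two positive constant multiples of $h'h^n$.

**Step 3: an unstable root.** Let $S=\operatorname{diag}(1,-1,\dots,-1,1)$. Then $H^-=SH^+S$, and $S$ commutes with $A$ and with $H^++H^-$. Hence $\Gamma(\nu)$ commutes with $S$, so it is block diagonal with endpoint block $\Gamma_\partial(\nu)$.

Assume for now that $\theta\ne0$ and $\max_j\sigma_j\le\theta^2$. For small $\delta$, all $K_i^{-1}$ are uniformly bounded. For $|\nu|\le2|\theta|$,
$$(\nu I+K_i)^{-1}K_iH_i=H_i-\nu K_i^{-1}H_i+O(\theta^2).$$
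The endpoint block of each $H_i$ is $\theta J+O(\theta^2)$, where $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. The average of the endpoint blocks of $K_i^{-1}H_i$ is $E+O(|\theta|)$. Here the extra client, if there is one, contributes only $O(|\theta|)$, because its matrix is block diagonal. Therefore, for $|\xi|\le2$,
$$\theta^{-1}\Gamma_\partial(\theta\xi)=\xi(I-E)+J+O(|\theta|),$$
and so
$$\theta^{-2}\det\Gamma_\partial(\theta\xi)=\det(I-E)\,\xi^2+\chi\xi+1+O(|\theta|).$$

Fix $\delta$ small enough for all the preceding estimates, and such that $\det(I-E)\in[1/2,2]$ and the roots of the displayed quadratic lie within $1/4$ of $\pm\mathrm i$. These roots are simple and have real part $-\chi/(2\det(I-E))$. By Rouché's theorem, the left side has a zero $\xi_0$ within $O(|\theta|)$ of one of them.

Take $\theta=-c_1\chi$ with a sufficiently small constant $c_1>0$. Then $|\theta|\le h'$, and $\nu_0=\theta\xi_0$ satisfies
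$$\operatorname{Re}\nu_0\ge\tfrac14|\theta||\chi|-O(\theta^2)>0 .$$
Proposition 2(a) gives $\rho>1$.

**Step 4: the condition on $\kappa$.** It remains to check that $\max_j\sigma_j\le\theta^2$. Since $n\le M$ and $\varepsilon_j\le\bar\varepsilon$, there are constants $c_2,c_3>0$ such that
$$\theta^2\ge c_2\,\varepsilon_1\varepsilon_2\min_j\varepsilon_j^{2n}\ge c_3\max_j\varepsilon_j\cdot\min_j\varepsilon_j^{2M+1}\ge c_3C\max_j\sigma_j .$$
It suffices to take $C\ge1/c_3$. ∎

### A.7 Proof of Lemma 5

All asymptotic notation refers to the given sequence. Put
$$\tilde q_j=1-\alpha_j(1+\sigma_j),\quad r_j=p(\tilde q_j),\quad k_j=a_j\sigma_j,\quad b_j=a_j(1+\sigma_j)=1-\tilde q_j^{\,M},\quad b=b_1+b_2 .$$
We have $\tilde q_j\in(-1,1)$, $a_j=\alpha_jr_j$ and $\alpha_j\sigma_j<2/\kappa$. Hence
$$0<k_j<b_j<2,\qquad \kappa^{-12/5}\le k_j\le2M/\kappa,\qquad\min_jb_j\to0.$$
Since $\alpha_j<2/(1+\varepsilon_j)$, we also have $1+\tilde q_j\ge\varepsilon_j/(1+\varepsilon_j)$ for $\kappa\ge2$. On $[-1,1]$, the polynomial $p(u)$ is at least a positive constant times $1+u$. As $\varepsilon_j\ge\frac12\kappa^{-1/5}$, this gives $1/r_j=O(\kappa^{1/5})$.

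**Step 1: the instance.** Take identical clients with
$$H=\begin{pmatrix}\sigma_1&-c\\c&\sigma_2\end{pmatrix},\qquad a_1a_2c^2=\gamma:=(\ln\kappa)\,(b_1k_2+b_2k_1+k_1^2+k_2^2).$$
We have $b_j/k_j=1+1/\sigma_j=O(\kappa^{6/5})$ and $k_1/k_2+k_2/k_1=O(\kappa^{7/5})$. The coupling in the original coordinates is therefore
$$m\sqrt{\gamma/(k_1k_2)}=O\big(m\kappa^{7/10}\sqrt{\ln\kappa}\big)=o(L).$$
So both assumptions eventually hold. Note also that $\gamma=O(b\ln\kappa/\kappa)$.

**Step 2: the characteristic polynomial.** The matrix $T=I-A(I+H)$ has diagonal entries $\tilde q_j$. The product of its off-diagonal entries is $-g$, where $g=\gamma/(r_1r_2)$, and
$$g/(r_1r_2)=O(\kappa^{-1/5}\ln\kappa)\to0 .$$
The diagonal entries of $p(T)$ are $r_j+O(g)$. By the Cayley–Hamilton theorem, its off-diagonal part is a bounded scalar multiple of that of $T$. So $K$ is eventually invertible, and $K^{-1}=A^{-1}p(T)^{-1}$ has diagonal entries $(1+o(1))/a_j$. Its off-diagonal part is that of $H$ times a scalar of size $O(1/(r_1r_2))$.

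Substitute $\nu=2s/(1-s)$, which maps the half-plane $\operatorname{Re}s<0$ onto the disc $|1+\nu|<1$. Then
$$(1-s)^2K^{-1}D(\nu)=s^2(4K^{-1}-2I-3H)+2s(I+H)+H .$$
Its determinant, multiplied by $a_1a_2$, is
$$\Pi(s)=(u_1s^2+2b_1s+k_1)(u_2s^2+2b_2s+k_2)+\gamma(1+2s+\xi s^2)^2=\sum_{l=0}^4\pi_ls^l,$$
where $u_j=4-2b_j+o(1)$ and $\xi=O(\kappa^{2/5})$. We have $\pi_0>0$. Since $b_1b_2=o(b)$ and $\xi\gamma=o(b)$,
$$\begin{aligned}\pi_1&=2(b_1k_2+b_2k_1)+4\gamma=(4+o(1))\gamma,\\ \pi_3&=2(u_1b_2+u_2b_1)+4\xi\gamma=(8+o(1))b .\end{aligned}$$
Put $Y=\pi_1/\pi_3=(\frac12+o(1))\gamma/b$. Then $Y\to0$ and $\xi Y\to0$.

**Step 3: failure of stability.** Suppose that $\rho<1$. By Proposition 2(b), all four roots of $\det D$ lie in the disc $|1+\nu|<1$. So $\Pi$ has degree four and all its roots have negative real part. The Routh–Hurwitz criterion then gives $\pi_1\pi_2\pi_3>\pi_0\pi_3^2+\pi_4\pi_1^2$, that is,
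$$\pi_0-\pi_2Y+\pi_4Y^2<0.\tag{9}$$
The left side is $\operatorname{Re}\Pi(\mathrm i\sqrt Y)$, which equals
$$(k_1-u_1Y)(k_2-u_2Y)-4b_1b_2Y+\gamma\big((1-\xi Y)^2-4Y\big).$$
The last term is $(1+o(1))\gamma$, and the middle term is $o(\gamma)$. We claim that the first term is at least $-o(\gamma)$.

- If $b\ge1$, then $Y=O(\gamma)$. The first term is at least $-O((k_1+k_2)Y+Y^2)=-o(\gamma)$.
- If $b<1$, then $u_j\ge2-o(1)$. The first term is negative only if exactly one factor is positive, say $k_1>u_1Y$. In that case, eventually $k_1>\gamma/(2b)\ge k_1^2\ln\kappa/(2b)$, so $k_1/b<2/\ln\kappa$. The first term is then at least $-k_1u_2Y=-O(\gamma k_1/b)=-o(\gamma)$.

The left side of (9) is thus eventually positive, a contradiction. ∎

### A.8 Proofs of Theorem 1, Theorem 2 and Corollary 1

**Proof of Theorem 1.** If some $\alpha_j\ge2$, apply Lemma 2(a), whose inequality is then strict. Otherwise $q_1,q_2\in(-1,1)$, where $p$ is positive. The numbers $\varepsilon_j$ are fixed and $\kappa\to\infty$ as $m\to0$, so Lemma 4 applies for all small $m$. The statements about residuals and exact solves follow from Proposition 1. ∎

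**Proof of Theorem 2.** Lemma 1(a) gives $\rho\le(1+\sigma/2)^{-1/2}\le1-\sigma/8$, with $\sigma=\frac12\kappa^{-1-1/(2M+1)}$. This is the upper bound. Lemma 1(b) covers $M=1$.

Suppose that the lower bound fails for some $M\ge2$. Then there is a sequence of problem parameters and tunings, and numbers $\tau\in(0,1/3]$, with two properties. All quadratic instances with $d_1\le2$ and $d_2\le M$ have $\rho\le1-\tau$, and
$$\tau\,\kappa^{1+1/(2M+1)}\to\infty .$$
In particular $\kappa\to\infty$, and eventually $\tau\ge\kappa^{-6/5}$. Lemma 2 gives
$$\alpha_j(1+\varepsilon_j)<2,\qquad\sigma_j\ge\tau/2,\qquad a_j\sigma_j\ge\tau^2\qquad(j=1,2).$$
Pass to a subsequence along which $\alpha_j\to\alpha_j^*\in[0,2]$.

If $\alpha_j^*p(1-\alpha_j^*)=0$ for some $j$, Lemma 5 gives an instance with $\rho\ge1$. This is a contradiction.

Otherwise both $\alpha_j^*$ are positive, and $p$ is positive on the interval with endpoints $1-\alpha_1^*$ and $1-\alpha_2^*$. The numbers $\varepsilon_j<2/\alpha_j$ are bounded, and
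$$\kappa\min_j\varepsilon_j^{2M+1}\ge\kappa\,(\kappa\tau/2)^{2M+1}\to\infty .$$
Lemma 4 gives an instance with $\rho>1$, again a contradiction. ∎

**Proof of Corollary 1.** Write $\varepsilon=L/\mu$ and $\sigma=m/\mu$. The solver has $K(H)=p(I-A(I+H))A$ with $A=I$ and $p(u)=\mathcal K(-u)$. This $p$ satisfies the hypotheses of Lemma 3 at $\alpha_1=\alpha_2=1$. Choose $\bar\varepsilon$ such that $|u\,\mathcal K(u)|>4$ for all $u\ge\bar\varepsilon$. There are three cases.

If $\varepsilon>\bar\varepsilon$, take the decoupled instance with curvature $L$. The roots of $D$ have product $\varepsilon\mathcal K(\varepsilon)$. So one of them has modulus greater than $2$, and $\rho>1$.

If $\varepsilon\le\bar\varepsilon$ and $\kappa\varepsilon^{2M+1}$ is at least the constant of Lemma 4, that lemma gives an instance with $\rho>1$.

Otherwise $\sigma=O(\kappa^{-1-1/(2M+1)})$. For large $\kappa$, we have $\mathcal K(\sigma)\ne0$ and $\sigma<1/4$. By the second identity in (8), the decoupled instance with curvature $m$ has a root with $|\nu|\le2\sigma$. So $\rho\ge1-2\sigma$. Bounded values of $\kappa$ are absorbed into the constant. ∎
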